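# How Far Can a Random Effects Covariance Be Compressed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed mixed-effects model of Sarkar, Khare and Srivastava uses two random matrices. One limits the rank of the working covariance and the other fixes its range. We ask what each restriction costs when the true $q\times q$ covariance has no structure. The worst-case cost of limiting the rank to $k$ depends only on $k$ and the cluster size $m$. We compute it exactly in Kullback–Leibler divergence, where it is about $m(m+1)/(4k)$. For every integer $t\ge7$, fixed effects efficiency $1-1/t$ is attainable for all designs and covariances if and only if $k\ge t(m+1)+2$. In contrast, under Gaussian designs a random low-dimensional range forfeits almost all of the gain over ordinary least squares, even after averaging over projections. A Bayesian model that keeps only the rank restriction has predictive risk of order $m\sqrt{q/n}$ with $n$ subjects. This rate is minimax over well-conditioned covariances for $q\le n\le q^3/m^2$, and it is attained at $k\asymp m\sqrt{n/q}$.

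Keywords: minimax rate; mixed model; random projection; reduced rank; relative efficiency

## 1. Introduction

### 1.1 Setup

Suppose that subject $i=1,\dots,n$ contributes $m_i\le m$ responses, with

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim\mathcal N(0,\tau^2\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\tau^2I_{m_i}),\qquad b_i\perp\epsilon_i, \tag{1}$$

where $\beta\in\mathbb R^p$ and $b_i\in\mathbb R^q$. When $q$ is large, the $q(q+1)/2$ entries of $\Sigma$ are expensive to estimate.

The compressed mixed-effects (CME) model of Sarkar, Khare and Srivastava (2025) uses the proxy $S^\top\Gamma RR^\top\Gamma^\top S$ for $\Sigma$. Here $S\in\mathbb R^{k_1\times q}$ and $R\in\mathbb R^{k_2\times q}$ are Gaussian matrices drawn once, and only $\Gamma$ is learned. As $\Gamma$ varies, the proxy runs through the positive semidefinite matrices that have rank at most $k_2$ and range inside the row space of $S$. The two random matrices therefore impose different restrictions.

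The risk theorem of Sarkar et al. concerns the mean $X\beta$ and assumes that the entries of $Z_i$ vanish asymptotically, so it does not measure the cost of either restriction. We ask how small $k_1$ and $k_2$ can be when $\Sigma$ is arbitrary.

### 1.2 Prior Literature on Mixed Models

Fan and Li (2012) and Li, Cai and Li (2022) use multiples of the identity as proxies. Reduced-rank proxies appear in Heiling et al. (2024) and McGillycuddy et al. (2025). Their usual justification is that a few factors describe the random effects, an assumption that Heiling et al. list as a limitation.

Without structure, $\Sigma$ is hard to estimate. Given an independent $m$-dimensional projection of each of $n$ Gaussian vectors, the minimax operator norm error is $\{q^3/(nm^2)\}^{1/2}$ up to logarithms, and a shared projection is inconsistent (Azizyan, Krishnamurthy and Singh, 2018).

The efficiency lost by weighting with chi-squared or Wishart estimates is classical (Cochran, 1937; Reed, Mallett and Brennan, 1974; Carroll and Cline, 1988). Our constants are inverse Wishart expressions of the same kind. What is new is that they are the exact worst case, over all mixed models, for the best proxy of a given rank.

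### 1.3 Prior Literature on Compression

Gaussian sampling is a standard way to reduce the rank of a positive semidefinite matrix. It approximately preserves $n$ given quadratic forms at a rank of order $\log n$ (So, Ye and Zhang, 2008). Tan et al. (2018) sketch a covariance square root in mixed model computations, with error bounds that depend on conditioning.

Briët, de Oliveira Filho and Vallentin (2010) study Gaussian rounding and its optimality for a rank-constrained Grothendieck problem. Epperly and Webber (2026) identify minimax random embeddings for least squares and low-rank approximation. Our converse shares their use of rotation invariance. It covers every rank-$k$ proxy, whether or not it comes from an embedding.

Sample sizes linear in the dimension are known to suffice for max-norm matrix completion (Srebro and Shraibman, 2005; Cai and Zhou, 2016) and for learning bounded quadratic forms (Cheng, Hsieh and Yeh, 2016). Our predictive rate is a counterpart for the joint density of a cluster, with the sharp dependence on $m$. Its proof uses the information-theoretic methods of Barron (1987) and Haussler and Opper (1997).

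### 1.4 Our Contributions

First, we find the exact worst-case price of the rank restriction (Theorems 1 and 2). It does not involve $n$, $q$, or the spectrum of $\Sigma$, so reduced-rank mixed models need no low-rank assumption. Second, we show that the random range restriction has no comparable guarantee (Proposition 1). Third, we determine the minimax predictive rate for an unstructured covariance and show that rank compression attains it (Theorems 3 and 4).

## 2. One-Sided Compressed Mixed-Effects Models

### 2.1 Model

Set $S=I_q$, write $k=k_2$, and absorb $(RR^\top)^{1/2}$ into $\Gamma$. The result is the one-sided model

$$y_i=X_i\beta+Z_i\Gamma d_i+\epsilon_i,\qquad d_i\sim\mathcal N(0,\tau^2I_k),\qquad \Gamma\in\mathbb R^{q\times k}. \tag{2}$$

For $k\ge m+2$, we give the entries of $\Gamma$ independent $\mathcal N\{0,1/(k-m-1)\}$ priors. Independently, $(\beta,\tau^2)$ has the horseshoe prior used by Sarkar et al. That is, $\beta_j\sim\mathcal N(0,\lambda_j^2\delta^2\tau^2)$, the scales $\lambda_j$ and $\delta$ are standard half-Cauchy, and $\tau^2$ is inverse gamma with fixed hyperparameters.

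Their Gibbs sampler carries over. The update of $\Gamma$ is a Gaussian regression with $N=\sum_im_i$ rows, whose row Gram matrix has blocks $(d_i^\top d_j)Z_iZ_j^\top$. Once the $Z_iZ_j^\top$ are stored, the method of Bhattacharya, Chakraborty and Mallick (2016) performs it in $O(N^3+N^2k+Nqk)$ operations. This is more than the CME update costs, but it is linear in $q$.

### 2.2 Fixed Effects Estimation and Prediction

Let $(\beta_0,\tau_0^2,\Sigma_0)$ be the truth and $(X,Z)$ the design of a generic subject. In units of $\tau_0^2$, the true and working covariances are

$$V=I+Z\Sigma_0Z^\top,\qquad C=aI+Z\Gamma\Gamma^\top Z^\top .$$

The free constant $a>0$ lets the error variance absorb omitted random effects. Write $\mathrm{KL}(A,B)=\frac12\{\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A)\}$ for the Kullback–Leibler divergence between centered Gaussian laws. Our first criterion is

$$K(a,\Gamma)=\mathbb E\,\mathrm{KL}(V,C).$$

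Generalized least squares with weights $C^{-1}$ has asymptotic covariance $\tau_0^2J^{-1}/n$, where

$$J(a,\Gamma)=B_1B_2^{-1}B_1,\qquad B_1=\mathbb E\,X^\top C^{-1}X,\qquad B_2=\mathbb E\,X^\top C^{-1}VC^{-1}X .$$

The oracle that uses $V$ has information $J_0=\mathbb E\,X^\top V^{-1}X$. Our second criterion is

$$\operatorname{eff}(a,\Gamma)=p^{-1}\operatorname{tr}\{J_0^{-1}J(a,\Gamma)\}.$$

For $p=1$ this is the usual asymptotic relative efficiency. In general it is the mean of the $p$ canonical efficiencies.

The predictive risk $\mathcal R(f)$ of an estimated conditional density $f(y\mid X,Z)$ is $\mathbb E\log(f_0/f)$, where $f_0$ is the true density. The expectation is over the training data and a new subject. Let $\hat f_i$ be the posterior predictive density of (2) given the first $i$ subjects. We study $\bar f=n^{-1}\sum_{i=0}^{n-1}\hat f_i$.

## 3. Theoretical Properties

The first assumption only ensures that the criteria are defined.

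**(A1)** The designs are independent copies of $(X,Z)$, have at most $m$ rows, and (1) holds conditionally on them. Also $\mathbb E\{\|X\|_F^2(1+\|Z\|_F^2)\}<\infty$ and $\mathbb E X^\top X\succ0$.

The dependence between $X$ and $Z$ is arbitrary, and $X=Z$ is allowed. An *instance* is a choice of $p$, $q$, $\Sigma_0$ and a design law satisfying (A1). The worst-case values of the two criteria at rank $k$ are

$$\kappa_*(m,k)=\sup_{\text{instances}}\ \inf_{a,\Gamma}K(a,\Gamma),\qquad \eta_*(m,k)=\inf_{\text{instances}}\ \sup_{a,\Gamma}\operatorname{eff}(a,\Gamma).$$

With $\psi$ the digamma function, define

$$\kappa(m,k)=\frac12\sum_{j=1}^m\Big\{\psi\Big(\frac{k-j+1}2\Big)-\log\frac{k-m-1}2\Big\},\qquad \eta(m,k)=\frac{(k-m)(k-m-3)}{(k-1)(k-m-1)} .$$

We set $\kappa=\infty$ for $k\le m+1$ and $\eta=0$ for $k\le m+3$. Finally, let $\Sigma_0=LL^\top$, let $G$ be a $q\times k$ standard Gaussian matrix, and put $\Gamma_\alpha=\sqrt\alpha\,LG$.

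**Theorem 1.** For all $m,k\ge1$, $\kappa_*(m,k)=\kappa(m,k)$. If $k\ge m+2$ and $\alpha=1/(k-m-1)$, then in every instance

$$\mathbb E_G\,K(1,\Gamma_\alpha)\le\kappa(m,k)\le\frac{m(m+3)}{4(k-m-1)} .$$

**Theorem 2.** For all $m,k\ge1$,

$$\Big(1-\frac{m+1}k\Big)^2\eta(m,k)\le\eta_*(m,k)\le\eta(m,k).$$

If $k\ge5m+11$, then $\eta_*(m,k)=\eta(m,k)$. In that case, with $\alpha=(k-1)/\{(k-m)(k-m-3)\}$, every instance satisfies $\mathbb E_GJ(1,\Gamma_\alpha)\succeq\eta(m,k)J_0$.

All proofs are in the supplementary material. For fixed $m$, $\kappa(m,k)\sim m(m+1)/(4k)$ as $k\to\infty$. For $k\ge m+4$,

$$1-\eta(m,k)=\frac{m+1}{k-1}+\frac2{(k-1)(k-m-1)},$$

and substituting this identity into Theorem 2 gives an exact rule.

**Corollary 1.** The worst-case efficiency is positive if and only if $k\ge m+4$. For an integer $t\ge7$, efficiency $1-1/t$ is attainable in every instance if and only if $k\ge t(m+1)+2$.

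With four observations per subject, for example, rank 52 always suffices for 90% efficiency and rank 51 does not. The sketch $\Gamma_\alpha$ does not use the design, yet in the worst case no proxy tailored to the design does better. The matrix $\Gamma_\alpha\Gamma_\alpha^\top$ may be far from $\Sigma_0$. It works because each subject sees only $m$ directions.

The range restriction behaves differently. Consider the design in the main simulations of Sarkar et al., where $m_i=m$ and all entries of $X$ and $Z$ are independent $\mathcal N(0,1)$.

**Proposition 1.** Let $S_1,\dots,S_M$ be Gaussian $k_1\times q$ matrices with $k_1\le q$. For each $j$, take any CME working covariance based on $S_j$, with parameters that may depend on $\Sigma_0$ and the projections. Let $\tau_0^2v_M/n$ be the asymptotic variance of a coordinate of the average of the $M$ generalized least squares estimators. Then

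$$\mathbb E_S\,v_1\ge(1-k_1/q)\,v_{\rm OLS},\qquad \mathbb E_S\,v_M\ge(1-k_1/q)^2\,v_{\rm OLS}\quad\text{for every }M,$$

where $v_{\rm OLS}=(1+\operatorname{tr}\Sigma_0)/m$ is the value for ordinary least squares.

If $\Sigma_0$ has rank one and $m\ge2$, the oracle value is $1/\mathbb E\operatorname{tr}V^{-1}\le1/(m-1)$. The loss from $S$ is therefore unbounded even for rank-one covariances and $k_1=q-1$.

Theorems 1 and 2 show that good proxies exist. To learn one from data we use two normalizations, with a constant $c_0\ge1$.

**(A2)** $\operatorname{tr}\Sigma_0\le c_0q$ and $\mathbb E\|Z\|_F^2\le c_0mq$.

**(A3)** $\mathbb E\|X\|_F^2\le c_0mp$, $\ c_0^{-1}\le\tau_0\le c_0$, and $\beta_0$ has at most $s_0$ nonzero entries, each at most $c_0$ in absolute value.

Assumption (A2) holds for standardized covariates and bounded random effect variances. It does not restrict the rank of $\Sigma_0$.

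**Theorem 3.** Assume (A1)–(A3). Let $\ell=2c_0+\log(nm)$, suppose that $n\ge q\ell$, and take $k=m+1+\lceil m\sqrt{n/(q\ell)}\rceil$. Then

$$\mathcal R(\bar f)\le3m\sqrt{\frac{q\ell}n}+c_1\frac{(s_0+1)\log(2nmp)}n,$$

where $c_1$ depends only on $c_0$ and the inverse gamma hyperparameters.

For well-conditioned covariances, the logarithm in the first term disappears and the rate is optimal. Let $\mathcal S=\{\Sigma:\frac12I_q\preceq\Sigma\preceq2I_q\}$.

**Theorem 4.** Suppose that $(\beta_0,\tau_0)$ is known and $2\le q\le n\le q^3/m^2$.

(i) With $k=m+1+\lceil m\sqrt{n/q}\rceil$, every design law satisfies $\sup_{\Sigma_0\in\mathcal S}\mathcal R(\bar f)\le3m\sqrt{q/n}$.

(ii) There is a design law, with $ZZ^\top=I_m$, under which every estimator $f$ satisfies $\sup_{\Sigma_0\in\mathcal S}\mathcal R(f)\ge c\,m\sqrt{q/n}$. The constant $c>0$ is universal.

Counting parameters suggests the rate $q^2/n$. The minimax rate is smaller by the factor $\{nm^2/q^3\}^{1/2}$. The two meet at $n\asymp q^3/m^2$, where the prescribed $k$ reaches order $q$. For bounded clusters, $n\gg q$ subjects suffice to learn the law of a new subject.

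## 4. Discussion

Cluster size sets the rank that a working covariance needs, and the range of that covariance cannot be left to chance. The upper bound in Theorem 1 uses only data processing from the linear predictor to the response. It therefore also holds for the response distributions of every generalized linear mixed model with Gaussian random effects.

Three questions remain open. For $m+4\le k<5m+11$, we have only the two-sided bound on $\eta_*$. Theorem 2 concerns the best proxy and the sketch $\Gamma_\alpha$, and we have not shown that a likelihood fit attains the same constant. Finally, the predictive upper bounds concern the averaged density $\bar f$, and we have no corresponding bound for $\hat f_n$ alone.

## Supplementary Material

Throughout, $W$ is an $m\times m$ Wishart matrix with $k$ degrees of freedom and identity scale. We write $\phi_1(x)=(x-1-\log x)/2$ and $\phi_2(x)=(x-1)^2$, with $\phi_1(0)=\infty$.

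### A.1 Proofs of Theorems 1 and 2

Put $T=V^{1/2}C^{-1}V^{1/2}$ and $\tilde X=V^{-1/2}X$. Then

$$K=\mathbb E\operatorname{tr}\phi_1(T),\qquad B_1=\mathbb E\,\tilde X^\top T\tilde X,\qquad B_2=\mathbb E\,\tilde X^\top T^2\tilde X. \tag{3}$$

*Guarantees.* Take $a=1$ and $\Gamma=\Gamma_\alpha$. Appending zero rows to $(X,Z)$ changes neither criterion, so assume that there are exactly $m$ rows. Condition on the design and let $A=Z\Sigma_0Z^\top$. The columns of $Z\Gamma_\alpha$ are independent $\mathcal N(0,\alpha A)$, so $C$ has the law of $I+\alpha A^{1/2}WA^{1/2}$.

The channel $u\mapsto A^{1/2}u+\mathcal N(0,I)$ sends $\mathcal N(0,I)$ to $\mathcal N(0,V)$ and $\mathcal N(0,\alpha W)$ to $\mathcal N(0,C)$. For $\alpha=1/(k-m-1)$, data processing and Lemma 3 give

$$\mathbb E_G\,\mathrm{KL}(V,C)\le\mathbb E\,\mathrm{KL}(I,\alpha W)=\kappa(m,k).$$

The explicit bound on $\kappa$ follows from $\psi(x)\le\log x$ and $\log(1+x)\le x$.

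In an eigenbasis of $V$, the matrix $T$ has the law in Lemma 1 with $\Delta=V^{-1}$. Expanding $(B_1-tB_2)B_2^{-1}(B_1-tB_2)\succeq0$ gives

$$J\succeq2tB_1-t^2B_2=\mathbb E\,\tilde X^\top(2tT-t^2T^2)\tilde X .$$

Lemma 1(i) with $t=1$ yields $\mathbb E_GJ\succeq\eta J_0$. Lemma 1(ii) with $t=1/\nu$ yields $\mathbb E_GJ\succeq J_0/\nu$, where $1/\nu=\{1-(m+1)/k\}^2\eta$. For each scalar criterion, some realization of $G$ does at least as well as the mean.

*Converse.* The class of proxies grows with $k$, so it suffices to treat $k\ge m$. For $q>k$, let $\Theta$ be a uniformly distributed $m\times q$ matrix with orthonormal rows. Independently, let $\sigma$ be uniform on $\{q^{2j}:j=1,\dots,q\}$. Consider the instance

$$p=1,\qquad \Sigma_0=I_q,\qquad Z=\sqrt{\sigma-1}\,\Theta,\qquad X=\sqrt\sigma\,e_1 .$$

Then $V=\sigma I$ and $\tilde X=e_1$. The widely separated scales prevent a single error variance $a$ from serving many subjects.

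Fix $(a,\Gamma)$. By rotation invariance, we may assume that $\Gamma\Gamma^\top$ is supported on the first $k$ coordinates. Let $F$ be $\sqrt q$ times the first $k$ columns of $\Theta$, and let $W_q=FF^\top$.

The law of $F$ is invariant under right rotations. Hence $W_q^{-1/2}F$ is a uniform $m\times k$ matrix with orthonormal rows, independent of $W_q$. It follows that, given $\sigma$,

$$T\overset d=\big(\varepsilon I+W_q^{1/2}O\Lambda O^\top W_q^{1/2}\big)^{-1},\qquad \varepsilon=a/\sigma. \tag{4}$$

Here $O$ is Haar orthogonal, $\Lambda\succeq0$ is diagonal, and $O,\Lambda,W_q$ are independent. Realize $\Theta$ as $(G_qG_q^\top)^{-1/2}G_q$, where $G_q$ consists of the first $q$ columns of an infinite Gaussian array with $m$ rows. Then $W_q\to W$ almost surely.

Let $\phi$ be $\phi_1$ or $\phi_2$, and put $\Phi_*=\inf_{c\ge0}\mathbb E\operatorname{tr}\phi(cW^{-1})$. Let $\Phi_q$ be the infimum of $\mathbb E\operatorname{tr}\phi(T)$ in (4) over $0<\varepsilon\le1/q$ and deterministic $\Lambda$.

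At most one value of $\sigma$ gives $1/q<\varepsilon<q$. If $\varepsilon\ge q$, then $T\preceq I/q$, and so $\operatorname{tr}\phi(T)\ge m\phi(1/q)$. Therefore

$$\inf_{a,\Gamma}\mathbb E\operatorname{tr}\phi(T)\ge(1-1/q)\min\{\Phi_q,\ m\phi(1/q)\}. \tag{5}$$

We have $m\phi(1/q)\to m\phi(0)\ge\Phi_*$, and Lemma 2 gives $\liminf\Phi_q\ge\Phi_*$. With $\phi=\phi_1$, (3), (5) and Lemma 3 prove $\kappa_*\ge\kappa$.

For the efficiency, note that $J_0=1$ and that the law of $T$ is invariant under orthogonal conjugation. Thus

$$\operatorname{eff}=\max_{t>0}(2tB_1-t^2B_2)=1-m^{-1}\min_{t>0}\mathbb E\operatorname{tr}\phi_2(tT).$$

The matrix $tT$ corresponds to the parameters $(a/t,\Gamma/\sqrt t)$. So (5) and Lemma 3 prove $\eta_*\le\eta$. ∎

### A.2 Moment Bounds for the Sketch

**Lemma 1.** Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ with $0<\delta_j\le1$, and let

$$T=\{\Delta+\alpha(I-\Delta)^{1/2}W(I-\Delta)^{1/2}\}^{-1}.$$

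(i) If $k\ge5m+11$ and $\alpha=(k-1)/\{(k-m)(k-m-3)\}$, then $\mathbb E(I-T)^2\preceq\{1-\eta(m,k)\}I$.

(ii) If $k\ge m+4$ and $\alpha=1/k$, then $\mathbb ET\succeq I$ and $\mathbb ET^2\preceq\nu I$, where

$$\nu=\frac{k^2(k-1)}{(k-m)(k-m-1)(k-m-3)}.$$

*Proof.* The law of $T$ is invariant under conjugation by diagonal sign matrices, so the expectations are diagonal. By relabeling, it suffices to bound their first entries.

Write $W$ as the Gram matrix of $m$ independent standard Gaussian vectors in $\mathbb R^k$. Let $g$ be the first, and let the others be the rows of $H$. Put

$$\theta=1-\delta_1,\quad \Delta'=\operatorname{diag}(\delta_2,\dots,\delta_m),\quad Y=\sqrt\alpha\,(I-\Delta')^{1/2}H,\quad U=(\Delta'+YY^\top)^{-1}.$$

Split $g=g_\parallel+g_\perp$ along the row space of $H$, and define

$$\xi=\alpha\|g_\perp\|^2,\qquad w=\alpha\,g_\parallel^\top(I-Y^\top UY)g_\parallel,\qquad v=\alpha\|UYg_\parallel\|^2 .$$

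Then $w\ge0$, and $\xi\sim\alpha\chi^2_{k-m+1}$ is independent of $(v,w)$. When $m=1$, we have $v=w=0$. Block inversion gives

$$Te_1=s^{-1}\big(1,\,-\sqrt{\alpha\theta}\,UYg_\parallel\big),\qquad s=1-\theta+\theta(\xi+w). \tag{6}$$

Index $U$ by $j=2,\dots,m$, and let $u_j=\mathbb EU_{jj}$. Since $YY^\top=U^{-1}-\Delta'$ and $\mathbb E(U^2)_{jj}\ge u_j^2$,

$$\mathbb Ew=\alpha\sum_{j\ge2}\delta_ju_j,\qquad \mathbb Ev=\alpha\,\mathbb E\operatorname{tr}(U-U\Delta'U)\le\alpha\sum_{j\ge2}(u_j-\delta_ju_j^2). \tag{7}$$

Formula (6) in dimension $m-1$ shows that $U_{jj}\le\{\delta_j+(1-\delta_j)\xi'\}^{-1}$ with $\xi'\sim\alpha\chi^2_{k-m+2}$. This bound is concave in $1/\xi'$, so

$$u_j\le\frac{u_0}{1-\delta_j+\delta_ju_0},\qquad u_0=\mathbb E\frac1{\xi'}=\frac1{\alpha(k-m)} . \tag{8}$$

Convexity of $x^{-2}$ gives

$$s^{-2}\le1-\theta+\theta\xi^{-2},\qquad \mu:=\mathbb E\xi^{-2}=\frac1{\alpha^2(k-m-1)(k-m-3)}\ge u_0^2 . \tag{9}$$

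*Part (ii).* Here $\mathbb ET^{-1}=I$, so operator convexity of the inverse gives $\mathbb ET\succeq I$. Also $u_0\ge1$ and $\mu\ge1$, so (8) gives $u_j\le u_0$. By (6), (7) and (9),

$$\mathbb E\|Te_1\|^2=\mathbb E\frac{1+\theta v}{s^2}\le\mu(1+\mathbb Ev)\le\mu\,\frac{k-1}{k-m}=\nu .$$

*Part (i).* Here $u_0=(k-m-3)/(k-1)\in[4/5,1)$, so $\mu\ge16/25$. By (6),

$$\|(I-T)e_1\|^2=(1-1/s)^2+\theta v/s^2 .$$

The function $(1-1/x)^2$ increases as $x$ moves away from 1, and its derivative is at most $8/27\le\mu/2$ on $(0,\infty)$. Since $s$ lies between $1$ and $\xi+w$,

$$(1-1/s)^2\le(1-1/\xi)^2+\mu w/2 .$$

Next, $\theta(1-\theta)\le(1-\theta^2)/2\le\mu(1-\theta^2)$. Together with (9), this gives

$$\mathbb E(\theta v/s^2)\le\{\theta(1-\theta)+\theta^2\mu\}\,\mathbb Ev\le\mu\,\mathbb Ev .$$

Combining these bounds with (7),

$$\mathbb E\|(I-T)e_1\|^2\le\mathbb E(1-1/\xi)^2+\mu\alpha\sum_{j\ge2}\big(u_j-\delta_ju_j^2+\delta_ju_j/2\big).$$

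We claim that each summand is at most $u_0$. The inequalities $u_j^2\ge2u_0u_j-u_0^2$ and $2u_0-\frac12\ge1$ bound it by $(1-\delta_j)u_j+\delta_ju_0^2$. By (8) and $u_0\le1$,

$$(1-\delta_j)u_j\le u_0\Big(1-\frac{\delta_ju_0}{1-\delta_j+\delta_ju_0}\Big)\le u_0-\delta_ju_0^2,$$

which proves the claim. Therefore

$$\mathbb E\|(I-T)e_1\|^2\le1-\frac2{\alpha(k-m-1)}+\mu\,\frac{k-1}{k-m}=1-2\eta+\eta=1-\eta.\qquad∎$$

### A.3 Lower Bound for Arbitrary Proxies

**Lemma 2.** In the notation of Section A.1, $\liminf_{q\to\infty}\Phi_q\ge\Phi_*$.

*Proof.* Take any positive $\varepsilon_q\to0$ and deterministic diagonal $\Lambda_q\succeq0$, and let $T_q$ be given by (4). Pass to a subsequence that realizes $\liminf\mathbb E\operatorname{tr}\phi(T_q)$ and along which every diagonal entry of $\Lambda_q$ converges in $[0,\infty]$.

If one limit is zero, then $\lambda_{\max}(T_q)\to\infty$ almost surely. Fatou's lemma then makes the lower limit infinite.

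Otherwise $\Lambda_q^{-1}$ converges to a finite matrix $D\succeq0$, and $T_q\to W^{-1/2}ODO^\top W^{-1/2}$ almost surely. The map $T\mapsto\operatorname{tr}\phi(T)$ is nonnegative, convex and lower semicontinuous on the positive semidefinite cone. Also $\mathbb E\,ODO^\top=cI$ with $c=\operatorname{tr}D/m$. Fatou's lemma, followed by Jensen's inequality in $O$, gives

$$\liminf\mathbb E\operatorname{tr}\phi(T_q)\ge\mathbb E\operatorname{tr}\phi(cW^{-1})\ge\Phi_* .\qquad∎$$

### A.4 Proof of Proposition 1

Condition on the projections. Let $P_j$ project onto the row space of $S_j$. The $j$th working covariance $C_j$ depends on $Z$ only through $ZP_j$, which is independent of $Z(I-P_j)$. Moreover,

$$\mathbb E(V\mid ZP_j)=a_jI+ZP_j\Sigma_0P_jZ^\top\succeq a_jI,\qquad a_j=1+\operatorname{tr}\{(I-P_j)\Sigma_0\}.$$

Put $a_0=1+\operatorname{tr}\Sigma_0$, so that $\mathbb EV=a_0I$. Since $\mathbb E_SP_j=(k_1/q)I$, we have $\mathbb E_Sa_j\ge(1-k_1/q)a_0$.

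Let $H_j=C_j^{-1}/\mathbb E\operatorname{tr}C_j^{-1}$, and let $\bar H$ and $\bar a$ denote averages over $j=1,\dots,M$. The averaged estimator has influence function $X^\top\bar H(y-X\beta_0)$, so $v_M=\mathbb E\operatorname{tr}(\bar HV\bar H)$. Taking $\bar H=I/m$ gives $v_{\rm OLS}=a_0/m$.

For $M=1$, we get $v_1\ge a_1\mathbb E\operatorname{tr}H_1^2\ge a_1/m$. In general $\mathbb E\operatorname{tr}(\bar HV)\ge\bar a$, so the Cauchy–Schwarz inequality gives $\bar a^2\le v_M\,\mathbb E\operatorname{tr}V=v_Mma_0$. Taking $\mathbb E_S$ and using Jensen's inequality proves both claims. ∎

### A.5 Proofs of Theorems 3 and 4

*Upper bounds.* Let $\Pi$ be the prior on $\vartheta=(\beta,\tau^2,\Gamma)$, and let $f_\vartheta$ be the model density. By the chain rule, $\sum_{i<n}\mathcal R(\hat f_i)$ is the divergence between the true law of $n$ subjects and their prior predictive law. Convexity and Jensen's inequality then give, for every $Q\ll\Pi$,

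$$\mathcal R(\bar f)\le\frac1n\sum_{i<n}\mathcal R(\hat f_i)\le\int\mathcal R(f_\vartheta)\,dQ+\frac1n\int\log\frac{dQ}{d\Pi}\,dQ . \tag{10}$$

Fix $\varepsilon\ge0$ such that $\Sigma_\varepsilon=\Sigma_0+\varepsilon I\succ0$. Under $Q$, let the columns of $\Gamma$ be independent $\mathcal N\{0,\Sigma_\varepsilon/(k-m-1)\}$. This is the law of the sketch in Theorem 1 applied to $\Sigma_\varepsilon$, and it contributes $k\,\mathrm{KL}(\Sigma_\varepsilon,I)$ to the last integral in (10). Independently, let $(\beta,\tau^2)$ have its prior conditioned on

$$\mathcal B=\{\tau_0^2\le\tau^2\le\tau_0^2e^{1/(nm)},\quad \mathbb E\|X(\beta-\beta_0)\|^2\le\tau_0^2/n\}.$$

Here $C=I+Z\Gamma\Gamma^\top Z^\top\succeq I$, so the Gaussian divergence formula gives $\mathcal R(f_\vartheta)\le\mathbb E\,\mathrm{KL}(V,C)+1/n$ on $\mathcal B$. With $V_\varepsilon=V+\varepsilon ZZ^\top$,

$$\mathrm{KL}(V,C)\le\mathrm{KL}(V_\varepsilon,C)+\tfrac12\log\frac{\det V_\varepsilon}{\det V}\le\mathrm{KL}(V_\varepsilon,C)+\tfrac\varepsilon2\|Z\|_F^2 .$$

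Theorem 1 and (10) now yield

$$\mathcal R(\bar f)\le\kappa(m,k)+\frac kn\mathrm{KL}(\Sigma_\varepsilon,I)+\frac\varepsilon2\mathbb E\|Z\|_F^2+\frac{1-\log\Pi(\mathcal B)}n . \tag{11}$$

For Theorem 3, take $\varepsilon=1/(nm)$. By (A2), $2\,\mathrm{KL}(\Sigma_\varepsilon,I)\le q\{c_0+\log(nm)\}$, so the two middle terms sum to at most $kq\ell/(2n)$. Lemma 5 bounds the last term.

For Theorem 4(i), take $\varepsilon=0$ and $\ell=1$. The last two terms are absent, and $2\,\mathrm{KL}(\Sigma_0,I)\le q$ on $\mathcal S$.

In both cases, put $x=m\sqrt{n/(q\ell)}\ge m$. Then $\kappa(m,k)\le m^2/x$ and $k\le4x$, so

$$\kappa(m,k)+\frac{kq\ell}{2n}\le3m\sqrt{q\ell/n}.$$

*Lower bound.* Take $\beta_0=0$ and $\tau_0=1$ without loss of generality. Set

$$r=\max\{2,\lceil m\sqrt{n/q}\rceil\},\qquad h=\lfloor q/r\rfloor,\qquad d=hr(r-1)/2 .$$

The assumptions give $m\le r\le q$, $\ m^2n/q\le r^2\le4m^2n/q$, and $q/2\le hr\le q$. Fix $h$ disjoint blocks of $r$ coordinates. To draw $Z$, choose a block uniformly, and then choose $m$ uniformly distributed orthonormal rows supported on it.

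We construct a prior on $\mathcal S$. Let $E$ be a symmetric $r\times r$ matrix with zero diagonal and independent signs above it. For a unit vector $u$, Hoeffding's inequality gives $\Pr(|u^\top Eu|>4\sqrt r)\le2e^{-4r}$. A $1/4$-net of size at most $9^r$ then gives

$$\Pr(\|E\|>8\sqrt r)\le2(9e^{-4})^r<0.1 .$$

Let $A$ be block diagonal, with independent blocks $E/(16\sqrt r)$ conditioned on $\|E\|\le8\sqrt r$, and zero elsewhere. Put $\Sigma_0=I+A\in\mathcal S$. Then $\|A\|_F^2=d/(128r)$. The entropy of $A$ is at least $d\log2+h\log0.9\ge0.58d$.

By Lemma 4,

$$\mathbb E(Z^\top ZAZ^\top Z\mid A)=(\gamma/h)A,\qquad m^2/r^2\le\gamma\le2m^2/r^2 . \tag{12}$$

Let $\mathcal I_j$ be the mutual information between $A$ and the data of $j$ subjects. The Bayes predictive risk with $j$ subjects equals $\mathcal I_{j+1}-\mathcal I_j$. It is nonincreasing in $j$, since a subject can be ignored. Hence, for every estimator $f$ and every $n'>n$,

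$$\sup_{\mathcal S}\mathcal R(f)\ge(\mathcal I_{n'}-\mathcal I_n)/n' . \tag{13}$$

We show that $\mathcal I_n$ is small, while $\mathcal I_{n'}$ is large when $n'$ is a constant multiple of $n$.

Compare each response with $\mathcal N(0,2I)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/4$, (12) gives

$$\mathcal I_n\le n\,\mathbb E\,\mathrm{KL}(2I+ZAZ^\top,2I)\le\frac n8\cdot\frac\gamma h\cdot\frac d{128r}\le\frac d{256}.$$

With $n'$ subjects, (12) shows that

$$\hat A=\frac h{\gamma n'}\sum_{i=1}^{n'}Z_i^\top(y_iy_i^\top-2I)Z_i$$

is unbiased for $A$. Since $\frac32I\preceq V\preceq\frac52I$, we have $\mathbb E\|yy^\top-2I\|_F^2\le\mathbb E\|y\|^4\le19m^2$. Hence

$$\mathbb E\|\hat A-A\|_F^2\le\frac{19h^2r^4}{n'm^2}.$$

Let $\pi$ be the expected fraction of the $d$ signs of $A$ that $\hat A$ gets wrong. The left side above is at least $\pi\|A\|_F^2\ge\pi hr/512$. Thus $\pi\le9728\,qr^2/(n'm^2)\le38912\,n/n'$.

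Take $n'=10^6n$, so that $\pi\le0.05$. Apply Fano's inequality to each sign and use concavity of the binary entropy. The conditional entropy of $A$ given the data is then at most $0.2d$, and so $\mathcal I_{n'}\ge0.38d$.

Finally, $d\ge qr/8\ge m\sqrt{qn}/8$. By (13),

$$\sup_{\mathcal S}\mathcal R(f)\ge\frac d{3n'}\ge c\,m\sqrt{q/n}.\qquad∎$$

### A.6 Auxiliary Results

**Lemma 3.** For $k\ge m$,

$$\inf_{c\ge0}\mathbb E\operatorname{tr}\phi_1(cW^{-1})=\kappa(m,k),\qquad \inf_{c\ge0}\mathbb E\operatorname{tr}\phi_2(cW^{-1})=m\{1-\eta(m,k)\}.$$

When $k\ge m+2$, the first infimum is attained at $c=k-m-1$.

*Proof.* Bartlett's decomposition gives $\mathbb E\log\det W=m\log2+\sum_{j=1}^m\psi\{(k-j+1)/2\}$. The inverse moments (von Rosen, 1988) are

$$\mathbb EW^{-1}=\frac I{k-m-1}\quad(k\ge m+2),\qquad \mathbb EW^{-2}=\frac{(k-1)I}{(k-m)(k-m-1)(k-m-3)}\quad(k\ge m+4).$$

In these ranges, minimizing over $c$ gives the stated values. Outside them the corresponding moment is infinite, because $1/(W^{-1})_{11}\sim\chi^2_{k-m+1}$. Since $\phi_1(x)\ge x/4-1$ and $\phi_2(x)\ge x^2/2-1$, the infimum is then the value $m\phi(0)$ at $c=0$. ∎

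The next identity also appears in Azizyan et al. (2018).

**Lemma 4.** Let $P$ be a uniformly distributed rank-$m$ projection in $\mathbb R^r$, with $r\ge2$. For every traceless symmetric $B$,

$$\mathbb E\,PBP=\gamma B,\qquad \gamma=\frac{m\{r(m+1)-2\}}{r(r-1)(r+2)}\in\Big[\frac{m^2}{r^2},\frac{2m^2}{r^2}\Big].$$

*Proof.* The map $B\mapsto\mathbb E\,PBP$ is self-adjoint and commutes with orthogonal conjugation. It therefore acts as a scalar $\gamma$ on the irreducible space of traceless symmetric matrices. Its trace on all symmetric matrices is $m(m+1)/2$, and it multiplies $I$ by $m/r$. These facts determine $\gamma$. The lower bound reduces to $(r-2)(r-m)\ge0$, and the upper bound follows from $(r-1)(r+2)\ge r^2$. ∎

**Lemma 5.** Under (A3), $-\log\Pi(\mathcal B)\le c_2(s_0+1)\log(2nmp)$, where $c_2$ depends only on $c_0$ and the inverse gamma hyperparameters.

*Proof.* The condition on $\beta$ in $\mathcal B$ holds if $\|\beta-\beta_0\|_\infty\le\zeta:=\tau_0/(p\sqrt{c_0nm})$. With prior probability at least $(2nmp)^{-c_3}$, the condition on $\tau$ holds and $\zeta/(4p)\le\tau\delta\le\zeta/(2p)$.

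Given such $(\tau,\delta)$, the ratios $\beta_j/(\tau\delta)$ are independent products of a half-Cauchy and a standard normal variable. Each exceeds $x$ in absolute value with probability at most $1/x$, and has density at least a constant multiple of $1/(1+x^2)$. So all null coordinates lie within $\zeta$ of zero with probability at least $1/2$. Each remaining coordinate lies within $\zeta$ of its true value with probability at least $(2nmp)^{-c_4}$. Multiplying these bounds proves the lemma. ∎
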